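# A SHORT PROOF OF A CORRECTED LOCAL CONVERGENCE THEOREM FOR A SECANT–LIKE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Hilout stated a local q–linear convergence theorem for a secant–like method for generalized equations in Banach spaces, under Aubin continuity and a center ω–condition on divided differences. A scalar example shows that the theorem is false as printed. We prove a version with a corrected ratio and a corresponding smallness condition, using one geometric series and no fixed point or perturbation theorem. It contains the printed statement when ω(0,0) = 0, among other cases. For a locally unique solution and nondegenerate constants, the corrected ratio cannot be lowered.

**MSC 2010.** 65K10, 65J15, 47H04, 49M15.

**Key words.** Generalized equation, secant–like method, divided difference, Aubin continuity, ratio of convergence, counterexample.

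## 1. INTRODUCTION

This note concerns the convergence of a derivative–free method to a solution $x^*$ of

$$0\in F(x)+G(x). \tag{1}$$

Here $X$ and $Y$ are Banach spaces, $F:X\to Y$ is continuous, and $G:X\rightrightarrows Y$ has closed graph. The model is due to Robinson [15]. Given $\beta\in[0,1[$ and two points $x_0,x_1$, the method is

$$y_k=\beta x_k+(1-\beta)x_{k-1},\qquad 0\in F(x_k)+[y_k,x_k;F](x_{k+1}-x_k)+G(x_{k+1})\quad(k\ge1). \tag{2}$$

For $x\ne y$, the divided difference $[x,y;F]$ is a bounded linear operator from $X$ to $Y$ with

$$[x,y;F](y-x)=F(y)-F(x). \tag{3}$$

Hernández and Rubio [11] used ω–conditioned divided differences for nondifferentiable equations. For inclusions, (2) was studied under Hölder conditions in [13], [3] and under an ω–condition in [12]. Argyros and Hilout [4, Theorem 1] (see also the earlier paper [2] of the same title) assert a better ratio under a center condition. Their argument rests on the set–valued fixed point theorem of Dontchev and Hager [9]. Related Newton and quasi–Newton schemes are analyzed in [1], [7], [8] by means of theorems on the perturbation of metric regularity.

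Our aim is a simpler proof of the theorem in [4]. **That theorem cannot be proved in its printed form, because it is false.** In Example 1 all its hypotheses hold, its error estimate fails for every $\beta$, and for $\beta\ge15/16$ the method cycles arbitrarily close to $x^*$. We therefore prove a corrected theorem. For a locally unique solution and nondegenerate constants, it yields the printed statement for exactly those constants for which that statement is valid (Corollary 1 and Proposition 2).

The proof uses only the definitions and completeness. Its successive approximation is the classical one of Lyusternik and Graves [10], which also underlies [14] and [9]. We claim no novelty for this device. The simplification comes from running it directly on the graph of the given map, where one inequality provides the localization, the next iterate and its error bound. The last step, for locally unique solutions, is the usual estimate for calm perturbations of a strongly subregular map; compare [6, Theorem 2.1].

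Section 2 lists the hypotheses. Section 3 contains the theorem and its proof, followed by the examples and a comparison with earlier proofs.

## 2. PRELIMINARIES AND ASSUMPTIONS

We write $B_r(x)$ for the closed ball with center $x$ and radius $r$. The distance to the empty set is $+\infty$.

**Definition 1** (see [5]). *Let $\Gamma:X\rightrightarrows Y$ and $0\in\Gamma(x^*)$. The inverse $\Gamma^{-1}$ is pseudo–Lipschitz, or Aubin continuous, around $(0,x^*)$ with constants $M,a,b>0$ if*

$$\operatorname{dist}(z,\Gamma^{-1}(v'))\le M\|v-v'\|\quad\text{for all } v,v'\in B_b(0),\ z\in\Gamma^{-1}(v)\cap B_a(x^*). \tag{4}$$

Let $V$ be a convex neighborhood of $x^*$ in which a divided difference is given for each pair of distinct points. The following are the hypotheses of [4]. The inequalities are required for all points of $V$ at which the operators are defined.

$(\mathcal H1)$ $\|[x,x^*;F]-[u,v;F]\|\le\omega(\|x-u\|,\|x^*-v\|)$, where $\omega:\mathbb R_+^2\to\mathbb R_+$ is continuous and nondecreasing in each variable.

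$(\mathcal H2)$ The map $\Gamma=F+G$ satisfies (4).

$(\mathcal H3)$ $\|[x,x^*;F]\|\le d_0$, $\|[x,y;F]\|\le d$, $Md<1$ and $M(d_0+w)<1$, where $w=\omega(2a(1-\beta),a)$.

Although [4] states $(\mathcal H2)$, its proof uses a different condition, namely formula (11) there:

$(\mathcal H2)'$ The map $\Gamma=F(x^*)+G$ satisfies (4).

For nonsmooth $F$ the two conditions need not hold with the same $M$, so we treat both. Put

$$\omega_0=\omega(0,0)\le w,\qquad c_0=\frac{Mw}{1-Md_0}.$$

**Definition 2.** *Method (2) converges locally with ratio $c\in\,]0,1[$ if there is $\delta>0$ such that any two distinct points $x_0,x_1\in B_\delta(x^*)\setminus\{x^*\}$ start a sequence satisfying (2) and*

$$\|x_{k+1}-x^*\|\le c\,\|x_k-x^*\|\qquad(k\ge1). \tag{5}$$

A sequence that reaches $x^*$ is continued as a constant, and the divided difference term in (2) is then read as zero.

In these terms, [4, Theorem 1] asserts that $(\mathcal H1)$–$(\mathcal H3)$ imply

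$(\mathcal P)$ *Method (2) converges locally with every ratio $c\in\,]c_0,1[$.*

## 3. CONVERGENCE STUDY

We begin with the corrected statement.

**Theorem 1.** *Assume $(\mathcal H1)$, $(\mathcal H3)$ and one of the following, with $\ell$ as indicated:*

(i) *$(\mathcal H2)'$ holds, and $\ell=\min\{d,\ d_0+\omega_0\}$;*

(ii) *$(\mathcal H2)$ holds, and $\ell=2\omega_0$;*

(iii) *$(\mathcal H2)$ holds, $x^*$ is a locally unique solution of (1), and $\ell=\omega_0$.*

*If $M(\ell+\omega_0)<1$, then method (2) converges locally with every ratio $c$ such that*

$$c_1:=\frac{M\omega_0}{1-M\ell}<c<1 .$$

The theorem follows by repeating a single step.

**Proposition 1.** *In the setting of Theorem 1, fix $c\in\,]c_1,1[$. There is $\delta>0$ such that, for all distinct $x_0,x_1\in B_\delta(x^*)$ with $x_1\ne x^*$, inclusion (2) for $k=1$ has a solution $x_2$ with $\|x_2-x^*\|\le c\|x_1-x^*\|$.*

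*Proof.* For $m>M$ and $s>\omega_0$, put

$$f\equiv F(x^*),\quad L=\min\{d,d_0+s\}\quad\text{in case (i)};\qquad f=F,\quad L=2s\quad\text{otherwise}.$$

Then $\Gamma=f+G$ has closed graph and satisfies (4). Fix $m,s$ so close to $M,\omega_0$ that $\lambda:=mL<1$ and

$$K:=\frac{ms}{1-\lambda}\le c\ \text{ in cases (i), (ii)};\qquad \frac{Ms}{1-Ms}\le c\ \text{ in case (iii)}.$$

In case (iii), $K$ is defined by the same formula but may exceed $1$. Choose $0<\rho\le\min\{a,mb\}$ with $B_\rho(x^*)\subset V$ and $\omega(2\rho,\rho)\le s$. In case (iii), require also that $x^*$ be the only solution in $B_{2\rho}(x^*)$. Set $\delta=\rho/\max\{1,K\}$.

*The remainder.* The points $y_1$ and $x_1$ are distinct and lie in $B_\rho(x^*)$. Let

$$A=[y_1,x_1;F],\qquad R(x)=f(x)-F(x_1)-A(x-x_1).$$

We have to solve $R(x_2)\in\Gamma(x_2)$. By $(\mathcal H1)$, every divided difference on $B_\rho(x^*)$, including $A$, is within $s$ of $[x_1,x^*;F]$. By (3), $R(x^*)=([x_1,x^*;F]-A)(x^*-x_1)$. For $x\neq x'$, the difference $R(x)-R(x')$ equals $-A(x-x')$ in case (i) and $([x',x;F]-A)(x-x')$ otherwise. Hence

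$$\|R(x^*)\|\le s\|x_1-x^*\|,\qquad \|R(x)-R(x')\|\le L\|x-x'\|\quad\text{on }B_\rho(x^*). \tag{6}$$

*The iteration.* Put $r=K\|x_1-x^*\|\le\rho$ and $(z_0,v_0)=(x^*,0)$. We construct points $(z_n,v_n)$ in the graph of $\Gamma$ with $v_{n+1}=R(z_n)$ and

$$\|z_{n+1}-z_n\|\le m\|v_{n+1}-v_n\|\le(1-\lambda)\lambda^n r. \tag{7}$$

Suppose that the points up to $(z_n,v_n)$ have been found. Summing the earlier instances of (7) gives $z_0,\dots,z_n\in B_r(x^*)$. So $v_{n+1}=R(z_n)$ satisfies the right inequality of (7), by the first bound in (6) if $n=0$ and by the second if $n\ge1$. Summing the right inequalities gives $\|v_n\|,\|v_{n+1}\|\le r/m\le b$. Since $r\le a$ and $m>M$, (4) now provides $z_{n+1}\in\Gamma^{-1}(v_{n+1})$ satisfying the left inequality. (If $v_{n+1}=v_n$, take $z_{n+1}=z_n$.)

By (7), $(z_n)$ converges to some $x_2\in B_r(x^*)$, and then $v_n\to R(x_2)\in B_b(0)$. The graph is closed, so $R(x_2)\in\Gamma(x_2)$. This settles cases (i) and (ii), where $K\le c$.

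*Case (iii).* We may assume $x_2\ne x^*$. By the choice of $\rho$, the point of $\Gamma^{-1}(0)$ nearest to $x_2$ is $x^*$. Also $R(x_2)=R(x^*)+([x_2,x^*;F]-A)(x_2-x^*)$. Thus (4), (6) and $(\mathcal H1)$ give

$$\|x_2-x^*\|\le M\|R(x_2)\|\le Ms\,\big(\|x_1-x^*\|+\|x_2-x^*\|\big),$$

and the result follows from $Ms/(1-Ms)\le c$. □

*Proof of Theorem 1.* Apply Proposition 1 to $(x_{k-1},x_k)$ as long as $x_k\ne x^*$. The new point satisfies (5), so it lies in $B_\delta(x^*)$ and differs from $x_k$. The step can therefore be repeated. □

**Corollary 1.** *Assume $(\mathcal H1)$, $(\mathcal H3)$ and one of (i)–(iii). Then $(\mathcal P)$ holds whenever $M\ell<1$ and $c_1\le c_0$. In particular it holds if $\ell\le d_0$. It also holds if $\omega(0,0)=0$, and then every ratio in $]0,1[$ is allowed. In case (i), $(\mathcal P)$ always holds with $Mw/(1-Md)$ in place of $c_0$.*

*Proof.* We have $c_0<1$ by $(\mathcal H3)$. When $M\ell<1$, the condition $M(\ell+\omega_0)<1$ is equivalent to $c_1<1$. So the first assertion follows from Theorem 1. If $\ell\le d_0$, then $M\ell<1$ and $c_1\le c_0$. If $\omega_0=0$, then $M\ell\le Md<1$ and $c_1=0$. In case (i), $\ell\le d$ gives $c_1\le Mw/(1-Md)$. □

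We next show that the correction is necessary. For $0<\eta<1$, let

$$E=\bigcup_{n\in\mathbb Z}\{x\in\mathbb R:\ (1-\eta/2)2^n\le|x|\le2^n\},\qquad \varphi(x)=\int_0^x\mathbf 1_E(u)\,du .$$

The function $\varphi$ is odd, its difference quotients lie in $[0,1]$, and $\varphi(2^n)=\eta2^n$. On $[2^{n-1},2^n]$ the function $\varphi(x)-\eta x$ is convex and vanishes at both ends. Hence $0\le\varphi(x)/x\le\eta$ for all $x\ne0$.

Take $X=Y=V=\mathbb R$, $x^*=0$ and

$$F(x)=-px-t\varphi(x),\qquad p\in\mathbb R,\ t>0 .$$

Then

$$[x,y;F]\in[-p-t,\,-p],\qquad [x,0;F]\in[-p-t\eta,\,-p]. \tag{8}$$

If values at coincident points are wanted, $[x,x;F]=-p-t\mathbf 1_E(x)$ also satisfies (8). Whenever

$$|x_k|=2^n\ \text{ for some }n\in\mathbb Z,\qquad 1-\eta/2\le y_k/x_k<1, \tag{9}$$

we have $[y_k,x_k;F]=-p-t$, and (2) becomes

$$0\in t(1-\eta)x_k-(p+t)x_{k+1}+G(x_{k+1}). \tag{10}$$

For every $\beta\in[0,1[$, condition (9) holds at $k=1$ for the starting points

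$$x_1=2^n,\qquad x_0=(1-\eta/2)2^n. \tag{11}$$

These are distinct and nonzero, and they tend to $x^*$ as $n\to-\infty$.

**Example 1** (the printed theorem is false). Take $p=0$, $t=2/3$, $\eta=1/4$ and $G(x)=\{x-F(x)\}$. Then $F+G$ is the identity, so $0$ is the only solution of (1). The function $x-F(x)$ is continuous with difference quotients at least $1$, so it has a $1$–Lipschitz inverse on $\mathbb R$. Thus both $(\mathcal H2)$ and $(\mathcal H2)'$ hold, with $M=1$ and any $a,b$. By (8), $(\mathcal H1)$ and $(\mathcal H3)$ hold with

$$\omega\equiv\tfrac23,\qquad d=\tfrac23,\qquad d_0=\tfrac16,\qquad M(d_0+w)=\tfrac56,\qquad c_0=\tfrac45 .$$

Under (9), inclusion (10) reads

$$\tfrac13x_{k+1}+\tfrac23\varphi(x_{k+1})=-\tfrac12x_k .$$

The left side is strictly increasing in $x_{k+1}$, and $\varphi(-x_k)=-x_k/4$. So the only solution is $x_{k+1}=-x_k$. The starting points (11) therefore force $|x_2|=|x_1|$, and (5) fails for every $c<1$ and every $\beta$.

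If $\beta\ge15/16$, then $x_k=-x_{k-1}$ gives $y_k/x_k=2\beta-1\in[7/8,1[$, so (9) persists. The only sequence generated by (2) is then $x_0,x_1,-x_1,x_1,-x_1,\dots$, which does not converge.

Call the constants *nondegenerate* if $0<d_0\le d$ and $\omega_0\le d+d_0$. This excludes only trivial or wasteful choices: $d_0=0$ makes $F$ constant on $V$, a value $d_0>d$ can be lowered to $d$, and the left side of $(\mathcal H1)$ never exceeds $d+d_0$.

**Proposition 2.** *Fix case (i) or case (iii), and nondegenerate data $\beta,M,a,b,d_0,d,\omega$ with $Md<1$ and $M(d_0+w)<1$. For every $c$ with $0<c<\min\{c_1,1\}$, some scalar problem satisfies $(\mathcal H1)$, $(\mathcal H3)$ and the chosen case with these data, while (2) does not converge locally with ratio $c$. Consequently, in that case, $(\mathcal P)$ holds for all problems with these data if and only if $c_1\le c_0$.*

*Proof.* In both cases $M\ell<1$, so $c_1$ is defined, and $c_1>0$ forces $\omega_0>0$. For $0<\theta<1$, take

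$$t=\theta\omega_0,\qquad p=\theta\min\{d-\omega_0,\ d_0\}.$$

Then $|p|\le\theta d_0$ and $0<p+t\le d$. By (8), $(\mathcal H1)$ and $(\mathcal H3)$ hold as soon as $t\eta\le(1-\theta)d_0$. Let $G(x)=\{x/M\}$ in case (i) and $G(x)=\{x/M-F(x)\}$ in case (iii). The relevant map $\Gamma$ is then $x\mapsto x/M$, so the chosen case holds.

For the starting points (11), inclusion (10) reads, respectively,

$$(1-M\theta\ell)x_2=-Mt(1-\eta)x_1,\qquad (1-M\theta\ell)x_2+Mt\varphi(x_2)=-Mt(1-\eta)x_1 .$$

In either case,

$$\frac{|x_2|}{|x_1|}\ge\frac{M\theta\omega_0(1-\eta)}{1-M\theta\ell+M\theta\omega_0\eta}.$$

The right side does not depend on $n$. It exceeds $c$ if we take $\theta$ close to $1$ and then $\eta$ small. This proves the first assertion. The second follows from the first and Corollary 1. □

**Remark 1.** The error in [4] occurs between formulas (16) and (17) of that paper. A number $\lambda\ge Md$ is chosen there with $c(1-\lambda)\ge Mw$. This requires $c\ge Mw/(1-Md)$, whereas only $c>Mw/(1-Md_0)$ is assumed. With $d$ restored, the argument of [4] gives the last assertion of Corollary 1, under $(\mathcal H2)'$. Theorem 1 contains that result and also treats the stated hypothesis $(\mathcal H2)$. We do not claim that the ratio in case (ii), where $x^*$ need not be isolated, is optimal.

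**Remark 2.** The proof in [4] introduces auxiliary set–valued maps, estimates their excesses, checks separately that the remainder maps a ball into $B_b(0)$, and then invokes [9], whose proof is a successive approximation. Here only the two bounds (6) and the approximation (7) remain. The separate range check disappears because the series that makes $(z_n)$ converge also keeps $(v_n)$ in $B_b(0)$.

Nor do we transfer regularity from $F+G$ to a linearized map. For a Broyden–secant method, the proof in [8] applies a perturbation theorem once for that transfer and again to solve the subproblem. The condition $M\omega_0<1/2$ and the ratio $M\omega_0/(1-M\omega_0)$ of case (iii) have the same form as the bounds there, with $\omega_0$ in the role of the error in the initial derivative approximation.
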